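# Multilevel Stochastic Coordinate Descent for Low-Rank Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated coordinate descent with smoothing converges at the rate $O(1/K)$, with a constant proportional to the Euclidean distance from the starting point to a solution. Suppose the nonseparable part of the objective is block smoothable and its subgradients span an affine space of dimension $q$. We show that only the $q$ largest of the $p$ blocks of the displacement to the solution then need to be counted. Our method uses the usual partial gradient oracle and takes a bound on this smaller distance as input. Up to logarithmic factors and an additive term $p$, its complexity improves the best known bound by a factor as large as $\sqrt{p/q}$, and matches that bound when $q\ge p$. The dependence on $q$ is optimal, up to logarithms, among zero-respecting methods. For the average of $n$ Lipschitz losses on $\mathbb R^d$ plus a $\sigma$-strongly convex regularizer, the method needs $\tilde O(n+\sqrt{\min\{n,d\}/(\sigma\epsilon)})$ dual coordinate steps, in place of $\tilde O(n+\sqrt{n/(\sigma\epsilon)})$.

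## 1 Introduction

We consider the minimization of $f=h+g$ over $p$ coordinate blocks. The convex function $h$ has block smoothness constants $L_i$. The convex function $g$ can be smoothed with error $\delta\mu$ and block constants $\beta_i/\mu$. Deng, Ho and Rangarajan [DHR13] combined smoothing with accelerated coordinate descent and obtained an error bound with leading term $O\big(\sqrt{p\delta\sum_i\beta_i}\,\|x_0-x^*\|/K\big)$. With the importance sampling developed later, the best known number of partial gradients sufficient for accuracy $\epsilon$ is of order

$$\|x_0-x^*\|\left(\frac{\sum_i\sqrt{L_i}}{\sqrt\epsilon}+\frac{\sum_i\sqrt{\delta\beta_i}}{\epsilon}\right).\tag{1}$$

Theorem 1 replaces $\|x_0-x^*\|$ in (1) by the norm of the $q$ largest blocks of $x_0-x^*$, where $q$ is the dimension spanned by the subgradients of $f$. The price is an additive $p$ and a polylogarithmic factor. The method is given $q$ and a bound on this norm, but it does not need to know the subspace. It also allows a separable regularizer or separable constraints, which do not count toward $q$. The gain is $\sqrt{p/q}$ when the blocks of $x_0-x^*$ have comparable size. There is no gain when $q\ge p$, as happens for a generic nonseparable $h$.

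Theorem 2 applies the method to the dual of a strongly convex finite sum and improves the constant in the $O(1/K^2)$ rate. It covers two applications named in [DHR13], the support vector machine and quantile regression. Theorem 3 is a lower bound for zero-respecting methods.

**Related Work:** Bound (1) follows by applying non-uniform accelerated coordinate descent [QR16, AQRY16, NS17] to a smoothing [Nes05]. Primal-dual coordinate methods [ATFC17, CERS18] reach the rate $O(1/K)$ with separable terms, in terms of weighted Euclidean distances over all blocks.

For finite sums, accelerated dual coordinate ascent [SZ16, LLX14] takes $\tilde O(n+\sqrt{n/(\sigma\epsilon)})$ steps. This is optimal up to logarithms in high dimension [WS16]. Closest to our work is [AKK+20], which uses leverage scores to replace $\sqrt n$ by $\sqrt d$ for least squares and for losses whose curvature is bounded above and below. That paper leaves more general losses open. The sparsification and refinement method of [JLLS24] requires symmetry and growth conditions that the hinge loss lacks.

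We borrow several ideas:

- Subsamples serve as preconditioners in [SSZ14, HXB+20].
- Repeated halving appears in [CLM+15], corrections across levels in [Gil08], and proximal steps with control variates in [Def16].
- Our concentration step is the offset inequality of [LRS15]. It is applied to nonnegative gap functions, as in [CLY23].
- Our outer loop is recursive regularization [All18, CJOS25].

The new ingredient is a cascade of proximal steps on nested samples, in which each level cancels the regularization error of the preceding level (Lemma 2).

## 2 Algorithm and Convergence Analysis

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_p$ be a product of Euclidean spaces, with $p\ge2$. The problem is

$$\min_{x\in\mathcal X}F(x)=f(x)+\psi(x),\qquad f=h+g,\qquad \psi(x)=\sum_{i=1}^p\psi_i(x_i).\tag{2}$$

Here $f$ is finite and convex, each $\psi_i$ is proper, closed and convex, and a minimizer $x^*$ exists. The setting of [DHR13] is $\psi=0$. We write $x_S$ for $x$ with the blocks outside $S$ set to zero.

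**Definition 1 (Block Smoothing, after [DHR13]).** *The function $f$ is $(\delta,\mathbf B,\mathbf L)$-smoothable if for each $\mu>0$ there is a differentiable convex $f_\mu$ such that $f\le f_\mu\le f+\delta\mu$ and $\nabla_if_\mu$ is $(L_i+\beta_i/\mu)$-Lipschitz in block $i$.*

We use a single value of $\mu$, so monotonicity in $\mu$ is not required.

**Definition 2 (Rank and Top-$q$ Norm).** *The rank of $f$ is the dimension of the affine hull $V$ of $\operatorname{dom}f^*$, which is also the affine hull of the subgradients of $f$. The top-$q$ norm is $\|x\|_{(q)}=\max_{|S|\le q}\|x_S\|$.*

Since $f_\mu-f$ is bounded, $f_\mu^*$ and $f^*$ have the same domain. Hence every gradient of $f_\mu$ lies in $V$. For $q\le p$ we have $\sqrt{q/p}\,\|x\|\le\|x\|_{(q)}\le\|x\|$.

**An Example:** Let $f(x)=\max_{u\in\mathcal U}\{\langle Ax,u\rangle-\phi(u)\}$, where $\mathcal U\subset\mathbb R^q$ is compact and convex and $\phi$ is continuous and convex. The rank is at most $q$. Quadratic smoothing gives $\beta_i=\|A_i\|^2$ and $\delta=\max_{\mathcal U}\|u\|^2/2$. If the blocks are scalar and $\psi$ confines $x$ to a unit cube, the Euclidean diameter is $\sqrt p$ and the top-$q$ diameter is $\sqrt q$.

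A similar gap occurs for $\psi=0$. The minimizer nearest to $x_0$ satisfies $x^*-x_0\in\operatorname{range}A^\top$. Suppose $A$ is standard Gaussian and $p\ge4q$. With probability $1-e^{-\Omega(q)}$, its least singular value is $\Omega(\sqrt p)$ and all its $q\times q$ submatrices have norm $O(\sqrt{q\log p})$. Then $\|x^*-x_0\|_{(q)}=O(\sqrt{q\log p/p})\,\|x^*-x_0\|$ for every $\mathcal U$ and $\phi$.

**Optimization Algorithm:** Translate so that $x_0=0$. Given $\epsilon$, $q$, $R\ge\|x^*\|_{(q)}$ and $\Delta\ge F(0)-F(x^*)$, put

$$\mu=\frac{\epsilon}{2\delta},\qquad \varphi=f_\mu,\qquad M_i=L_i+\frac{\beta_i}\mu,\qquad M=\sum_iM_i .$$

The gradient of $\varphi$ is $M$-Lipschitz [Nes12]. With $C_0$ a sufficiently large absolute constant, set

$$J=\lceil\log_2p\rceil,\quad \ell=\log\Big(2p+\frac{p(\Delta+MR^2)}\epsilon\Big),\quad \lambda=\frac{\epsilon}{C_0J^4\ell R^2},\quad r=\frac R{\sqrt q},\quad \omega=\lambda r^2.\tag{3}$$

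We attach to each block $x_i$ an anchor $y_i$ with $\|y_i\|\le r$, and write $v=(x,y)$. For $0<\tau\le\lambda$ and a center $\bar y$ with all $\|\bar y_i\|\le r$, define

$$P(v)=\varphi(x)+\sum_i\Psi_i(v_i),\qquad \Psi_i(v_i)=\psi_i(x_i)+\frac\lambda2\|x_i-y_i\|^2+\frac\tau2\|y_i-\bar y_i\|^2,$$

with $\Psi_i=+\infty$ when $\|y_i\|>r$.

A *block operation* is one evaluation of some $\nabla_i\varphi$, or one minimization of some $\Psi_i$ plus a convex quadratic. The minimizations that we use have closed forms when $\psi_i=0$. The routine HALVE, given in Lemma 1, is a run of accelerated coordinate descent that halves the expected error.

> **Algorithm 1: Multilevel Coordinate Descent**
>
> Set $\bar y=0$ and $N=\lceil\log_2(p+(\Delta+\epsilon)/\omega)\rceil$.
>
> **for** $s=0,\dots,J-1$ **do**
> 1. Set $\tau=2^{s-J}\lambda$ and $v=(0,0)$.
> 2. Repeat $v\leftarrow\mathrm{EPOCH}(v)$ a total of $N$ times.
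> 3. Replace $\bar y$ by the $y$-part of $v$.
>
> Set $\tau=\lambda$ and apply HALVE to $P$ a total of $N$ times, starting from $(0,0)$.
>
> **output:** the $x$-part of the result.

An epoch uses nested random sets $\{1,\dots,p\}=S_0\supseteq S_1\supseteq\dots\supseteq S_J$. Each element of $S_k$ is kept in $S_{k+1}$ independently with probability $1/2$. Level $k$ has weight $W_k=2^k(1+k/J)$, so that

$$W_0=1,\qquad W_k\le4p,\qquad \sum_kW_k\le8p,\qquad 2+\frac1J\le\frac{W_{k+1}}{W_k}\le4.\tag{4}$$

Each level has a state $v^k=(x^k,y^k)$ defined on all $p$ blocks. For trial variables $w_i^k=(\xi_i^k,\eta_i^k)$, with $0\le k\le J$ and $i\in S_k$, define

$$X(w)=\xi^0+\sum_{k=1}^JW_k(\xi^k-x^k)_{S_k},$$

$$H(w)=\varphi(X(w))+\sum_{k=0}^J\sum_{i\in S_k}\Big[W_k\Psi_i(w_i^k)+\frac\lambda2\|\eta_i^k-y_i^{k+1}\|^2\Big].$$

Thus level $k$ is regularized toward the state of level $k+1$. The *response* to a vector $\gamma\in\mathcal X$ is defined for every block $i$, sampled or not, by

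$$\rho_i^k(\gamma)=\arg\min_{(\xi,\eta)}\Big\{W_k\big(\Psi_i(\xi,\eta)+\langle\gamma_i,\xi\rangle\big)+\frac\lambda2\|\eta-y_i^{k+1}\|^2\Big\}.$$

> **Algorithm 2: EPOCH$(v^{\rm in})$**
>
> Draw fresh sets $S_0,\dots,S_J$. Set $v^0=\dots=v^{J+1}=v^{\rm in}$ and $I=8J$.
>
> **for** $t=1,\dots,I$ **do**
> 1. Set $w^0=v^{\rm in}$, and $w_i^k=v_i^k$ for $1\le k\le J$ and $i\in S_k$.
> 2. Repeat $w\leftarrow\mathrm{HALVE}(H,w)$ and $\gamma\leftarrow\nabla\varphi(X(w))$ until $M\|X(\rho(\gamma))-X(w)\|^2\le\omega$.
> 3. Set $\gamma^t=\gamma$. Simultaneously for $k=0,\dots,J$, replace $v^k$ by $\rho^k(\gamma^t)$ on all blocks.
>
> **output:** $v^{\rm out}$, the average of the $I$ values assigned to $v^0$ in step 3.

**Theorem 1** *In problem (2), let $f$ be $(\delta,\mathbf B,\mathbf L)$-smoothable, and let $q\in\{1,\dots,p\}$ satisfy $q\ge\min\{p,\operatorname{rank}f\}$. Suppose we are given $x_0\in\operatorname{dom}\psi$ and positive numbers $\epsilon$, $R\ge\|x_0-x^*\|_{(q)}$ and $\Delta\ge F(x_0)-F(x^*)$. Then Algorithm 1 returns $x$ with $E[F(x)]-F(x^*)\le\epsilon$. Its expected number of block operations is*

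$$O\left(\ell^8\Big(p+\frac{R\sum_i\sqrt{L_i}}{\sqrt\epsilon}+\frac{R\sum_i\sqrt{\delta\beta_i}}\epsilon\Big)\right),$$

*where $\ell$ is the logarithm in (3).*

A proximal term of strength $\lambda$ on all $p$ blocks would normally cause an error of order $p\omega$. We show that the cascade reduces this error to $\tilde O(q\omega)=\tilde O(\lambda R^2)$. All implied constants below are absolute.

**Lemma 1** *Let $H(w)=H_0(w)+\sum_jH_j(w_j)$. Suppose $H_0$ is convex and differentiable with block constants $m_j$, and each $H_j$ is proper, closed and $\vartheta$-strongly convex. There is a routine HALVE that uses $O(\sum_j(1+\sqrt{m_j/\vartheta}))$ block gradients and block proximal steps and maps any $w\in\operatorname{dom}H$ to $w'$ with $E[H(w')]-\min H\le\frac12(H(w)-\min H)$.*

*Proof.* Let $w^\sharp$ minimize $H$, and put $e_0=H(w)-H(w^\sharp)$. We use the accelerated method ALPHA [QR16, Theorem 6.2], which samples one block per step. With probabilities $\pi_j$, valid block constants $m_j'>0$ and $\theta=\min_j\pi_j$, its expected error after $k$ steps is at most

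$$\frac{4(1-\theta)e_0+2\theta^2\sum_jm_j'\pi_j^{-2}\|w_j-w_j^\sharp\|^2}{((k-1)\theta+2)^2}.$$

Take $m'_j=m_j+\vartheta$, $a=\sum_j\sqrt{m_j'/\vartheta}$ and $\pi_j=\sqrt{m'_j/\vartheta}/a$. Then $\theta\ge1/a$ and $m_j'\pi_j^{-2}=\vartheta a^2$. Since $\vartheta\|w-w^\sharp\|^2\le2e_0$, the error is at most $8a^2e_0/(k-1)^2$. Choose $k=1+\lceil4a\rceil$. ∎

For the next three lemmas, fix $P$ and $v^{\rm in}\in\operatorname{dom}P$. Let $v^\circ=(x^\circ,y^\circ)$ minimize $P$, and let $\gamma^\circ=\nabla\varphi(x^\circ)$. Define the nonnegative gaps

$$\Gamma_i(\gamma;v_i)=\Psi_i(v_i)+\langle\gamma_i,x_i\rangle-\min_{(\xi,\eta)}\{\Psi_i(\xi,\eta)+\langle\gamma_i,\xi\rangle\},$$

and put $\Lambda_i=\Gamma_i(\gamma^\circ;\cdot)$ and $\Lambda(v)=\sum_i\Lambda_i(v_i)$. Optimality gives $\Lambda(v^\circ)=0$. The quadratic terms of $\Psi_i$ and the convexity of $\varphi$ then give

$$\frac\lambda2\|(x-y)-(x^\circ-y^\circ)\|^2+\frac\tau2\|y-y^\circ\|^2\le\Lambda(v)\le P(v)-P(v^\circ).\tag{5}$$

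We also track the dual gap

$$\begin{aligned}D(\gamma)&=P(v^\circ)+\varphi^*(\gamma)-\sum_i\min_{(\xi,\eta)}\{\Psi_i(\xi,\eta)+\langle\gamma_i,\xi\rangle\}\\&=\big[\varphi(x^\circ)+\varphi^*(\gamma)-\langle\gamma,x^\circ\rangle\big]+\sum_i\Gamma_i(\gamma;v_i^\circ)\ \ge0.\end{aligned}\tag{6}$$

The potential of an epoch is $Q=\sum_{k=1}^JW_k\sum_{i\in S_k}\Lambda_i(v_i^k)$. In an iteration that accepts $\gamma$, use the states before the update to define

$$b_i^k=\min_{(\xi,\eta)}\Big\{W_k\Gamma_i(\gamma;(\xi,\eta))+\frac\lambda2\|\eta-y_i^{k+1}\|^2\Big\},$$

$$Z_k=\sum_{i\in S_k}b_i^k-\frac{W_{k+1}}{W_k}\sum_{i\in S_{k+1}}b_i^k\quad(k<J),\qquad Z_J=\sum_{i\in S_J}b_i^J.$$

**Lemma 2** *We have $0\le b_i^k\le2\omega$. If $\rho=\rho(\gamma)$ and $Q^+$ is the potential after the update, then*

$$\Lambda(\rho^0)+D(\gamma)+\frac{\|\gamma-\gamma^\circ\|^2}{4M}+Q^+-Q\le\omega+\sum_{k=0}^JZ_k.\tag{7}$$

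*Proof.* The minimum defining $b_i^k$ is attained at $\rho_i^k$. Comparing with $v_i^{k+1}$ and with the minimizer of $\Gamma_i(\gamma;\cdot)$ gives

$$0\le W_k\Gamma_i(\gamma;\rho_i^k)\le b_i^k\le\min\{W_k\Gamma_i(\gamma;v_i^{k+1}),\,2\omega\}.\tag{8}$$

Let $B$ be the bracket in (6), and let $X=X(w)$. Since $\gamma=\nabla\varphi(X)$, we have $\varphi^*(\gamma)=\langle\gamma,X\rangle-\varphi(X)$. By smoothness and convexity,

$$\langle\gamma-\gamma^\circ,X-x^\circ\rangle-B=\varphi(X)-\varphi(x^\circ)-\langle\gamma^\circ,X-x^\circ\rangle\ge\frac{\|\gamma-\gamma^\circ\|^2}{2M}.$$

The stopping test and Young's inequality therefore give

$$\langle\gamma-\gamma^\circ,X(\rho)-x^\circ\rangle\ge B+\frac{\|\gamma-\gamma^\circ\|^2}{4M}-\omega.\tag{9}$$

For any $v_i,v_i'\in\operatorname{dom}\Psi_i$,

$$\langle\gamma_i-\gamma_i^\circ,x_i-x_i'\rangle=\Gamma_i(\gamma;v_i)-\Gamma_i(\gamma;v_i')-\Lambda_i(v_i)+\Lambda_i(v_i').$$

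Apply this identity to $(\rho_i^0,v_i^\circ)$, and to $(\rho_i^k,v_i^k)$ for $k\ge1$. The left side of (9) becomes

$$\sum_{k=0}^JW_k\sum_{i\in S_k}\Gamma_i(\gamma;\rho_i^k)-\sum_{k=1}^JW_k\sum_{i\in S_k}\Gamma_i(\gamma;v_i^k)-\sum_i\Gamma_i(\gamma;v_i^\circ)-\Lambda(\rho^0)-Q^++Q.$$

Pair level $k$ of the first sum with level $k+1$ of the second. By (8), these two sums together contribute at most $\sum_kZ_k$. Now (6) and (9) give (7). ∎

Write $\Lambda_{\rm in}=\Lambda(v^{\rm in})$, $\kappa=p(2+M/\lambda)$ and $\ell_{\rm in}=\log(\kappa(1+\Lambda_{\rm in}/\omega))$. Initially $Q\le8p\Lambda_{\rm in}$, and always $Z_k\le2p\omega$. Summing (7) shows that, throughout the epoch and for every outcome,

$$Q\le U,\qquad\|\gamma^t-\gamma^\circ\|^2\le4MU,\qquad\text{where }U=8p\Lambda_{\rm in}+40p^3\omega.\tag{10}$$

The rank is used only in the next lemma.

**Lemma 3** *Let $Z_k^t$ be the value of $Z_k$ in iteration $t$. There is an absolute constant $C$ such that $E[\max_tZ_k^t]\le CqJ^2\omega\,\ell_{\rm in}$ for every $k$.*

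*Proof.* For $k=J$, use $Z_J\le2\omega|S_J|$ and $E|S_J|\le1$. For $q=p$, use $Z_k\le2p\omega$. We may thus assume $k<J$ and $\dim V\le q$.

*A fixed sequence.* Feed an arbitrary fixed sequence $\gamma^1,\dots,\gamma^I$ into step 3. That step updates all blocks, so the resulting states and numbers $b_i^k$ do not depend on the samples. Put $a=1/(2J)$. For $i\in S_k$, let $\varsigma_i=-1$ if $i\in S_{k+1}$ and $\varsigma_i=1$ otherwise. By (4),

$$Z_k^t\le\sum_{i\in S_k}b_i^k\big((1+a)\varsigma_i-a\big).$$

Given $S_k$, the signs are independent and uniform. Take $\nu=1/(6J\omega)$. Since $0\le b_i^k\le2\omega$ and $a\le1/2$,

$$E\big[e^{\nu Z_k^t}\mid S_k\big]\le\prod_{i\in S_k}\exp\Big(\tfrac12\nu^2(1+a)^2(b_i^k)^2-\nu ab_i^k\Big)\le1.$$

For any finite family $\mathcal N$ of sequences, Jensen's inequality yields

$$E\Big[\max_{\mathcal N}\max_tZ_k^t\Big]\le6J\omega\log(I|\mathcal N|).\tag{11}$$

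*Stability.* On the ball $\|\eta\|\le r$, let $m_i(\gamma,\eta)=\min_\xi\{\Psi_i(\xi,\eta)+\langle\gamma_i,\xi\rangle\}$. Its gradient in $\eta$ is

$$\lambda\big(\eta-\operatorname{prox}_{\psi_i/\lambda}(\eta-\gamma_i/\lambda)\big)+\tau(\eta-\bar y_i).$$

The proximal map is nonexpansive, so $m_i(\gamma,\cdot)-m_i(\gamma',\cdot)$ is $\|\gamma-\gamma'\|$-Lipschitz. Moreover,

$$b_i^k=\min_\eta\Big\{W_km_i(\gamma,\eta)+\frac\lambda2\|\eta-y_i^{k+1}\|^2\Big\}-W_k\min_\eta m_i(\gamma,\eta),$$

and the first minimizer is the new $y_i^k$.

Suppose $\gamma$ moves by at most $\zeta$ and $y_i^{k+1}$ moves by at most $\zeta'$. By $\lambda$-strong convexity, the first minimizer moves by at most $\zeta'+W_k\zeta/\lambda$. Additive constants in $m_i$ cancel in $b_i^k$, so $b_i^k$ changes by at most $2rW_k\zeta+2r\lambda\zeta'$.

Now take two sequences that differ by at most $\zeta$ in each term. By induction, their anchors after $t$ iterations differ by at most $4pt\zeta/\lambda$ in each block and level. Their values $b_i^k$ in iteration $t$ differ by at most $8prt\zeta$. Their values $Z_k^t$ therefore differ by at most $40p^2rI\zeta$, which equals $\omega$ for $\zeta=\lambda r/(40p^2I)$.

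*Covering.* By (10), the actual vectors $\gamma^t$ lie in the ball of radius $2\sqrt{MU}$ about $\gamma^\circ$ in $V$. This ball does not depend on the samples. It has a $\zeta$-net with at most $(1+4\sqrt{MU}/\zeta)^q$ points. Let $\mathcal N$ consist of all sequences of $I$ net points, so that $\log(I|\mathcal N|)=O(qJ\ell_{\rm in})$. The actual $\max_tZ_k^t$ exceeds the maximum in (11) by at most $\omega$. ∎

**Lemma 4** *For an absolute constant $C_1$,*

$$E\Big[\Lambda(v^{\rm out})+\frac1I\sum_{t=1}^ID(\gamma^t)\Big]\le\frac12\Lambda_{\rm in}+C_1qJ^3\omega\log\kappa.\tag{12}$$

*The expected number of block operations in the epoch is $O\big(J\ell_{\rm in}(p+J\sum_i\sqrt{M_i/\lambda})\big)$.*

*Proof.* The initial potential has mean $\sum_{k=1}^J(1+k/J)\Lambda_{\rm in}\le2J\Lambda_{\rm in}$. Average (7) over the $I=8J$ iterations, and use Lemma 3 and the convexity of $\Lambda$. The left side of (12) is then at most $\Lambda_{\rm in}/4+c\,\omega\ell_{\rm in}$, where $1\le c=O(qJ^3)$. Inequality (12) follows from $\log(1+z)\le\log(4c)+z/(4c)$ and $\log(4c)=O(\log p)$.

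For the cost, note that $\|\xi-\eta\|^2+\|\eta\|^2\ge\frac13(\|\xi\|^2+\|\eta\|^2)$. Hence the separable terms of $H$ are $\lambda/3$-strongly convex. Its smooth part has block constants $W_k^2M_i$. By Lemma 1, one round of step 2, including the test, costs

$$O\Big(\sum_{k=0}^J\sum_{i\in S_k}\big(1+W_k\sqrt{M_i/\lambda}\big)\Big).$$

The mean of this cost over the samples is $O(p+J\sum_i\sqrt{M_i/\lambda})$. Step 3 costs $O(pJ)=O(p\ell_{\rm in})$. It remains to show that step 2 takes $O(\ell_{\rm in})$ rounds in expectation, conditionally on any samples and history.

Up to an additive constant, $H(w)$ is the following sum of nonnegative terms:

$$\big[\varphi(X(w))-\varphi(x^\circ)-\langle\gamma^\circ,X(w)-x^\circ\rangle\big]+\sum_k\sum_{i\in S_k}\Big[W_k\Lambda_i(w_i^k)+\frac\lambda2\|\eta_i^k-y_i^{k+1}\|^2\Big].$$

At initialization $X(w)=x^{\rm in}$, and (5) gives $\|x^{\rm in}-x^\circ\|^2\le(4\Lambda_{\rm in}+8p\omega)/\lambda$. By (10), the initial error in $H$ is at most

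$$\frac M\lambda(2\Lambda_{\rm in}+4p\omega)+\Lambda_{\rm in}+U+2p(J+1)\omega\le\kappa^{O(1)}(\omega+\Lambda_{\rm in}).$$

The minimizer $w^\sharp$ of $H$ equals $\rho(\nabla\varphi(X(w^\sharp)))$ on the sampled entries, by its optimality conditions. The maps $X$, $\nabla\varphi$ and $\rho$ have Lipschitz constants $8p$, $M$ and $24p/\lambda$. Also $\|w-w^\sharp\|^2\le6(H(w)-H(w^\sharp))/\lambda$. Thus, for $\gamma=\nabla\varphi(X(w))$,

$$M\|X(\rho(\gamma))-X(w)\|^2\le\kappa^{O(1)}\big(H(w)-H(w^\sharp)\big).$$

By Markov's inequality, the loop continues beyond $j$ rounds with probability at most $2^{-j}\kappa^{O(1)}(1+\Lambda_{\rm in}/\omega)$. Its expected length is therefore $O(\ell_{\rm in})$. ∎

*Proof of Theorem 1.* Let $P_s$ be the objective at stage $s$, with $\tau_s=2^{s-J}\lambda$, and let $P_J$ be the final objective. For every $s$,

$$P_s(0,0)-\min P_s\le\Delta+\epsilon+p\omega\le2^N\omega.$$

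By (5) and Lemma 4, the last epoch of each stage satisfies

$$E\Big[\Lambda(v^{\rm out})+\frac1I\sum_tD(\gamma^t)\Big]\le\bar e:=\omega+2C_1qJ^3\omega\log\kappa.\tag{13}$$

Every block of $x^*$ outside the $q$ largest has norm at most $R/\sqrt q=r$. Let $y_i$ be the projection of $x_i^*$ onto the ball of radius $r$. Then $\|x^*-y\|\le R$. Since $\tau_0p\le\lambda$,

$$\min P_0\le P_0(x^*,y)\le F(x^*)+\frac\epsilon2+\frac{\lambda R^2}2+\frac\omega2.$$

Next evaluate $P_{s+1}$ at the minimizer $v^\circ$ of $P_s$. The new center is the last $y^{\rm out}$ of stage $s$, so (5) gives

$$\min P_{s+1}\le\min P_s+\tau_s\|y^\circ-y^{\rm out}\|^2\le\min P_s+2\Lambda(v^{\rm out}).$$

The separable terms of $P_J$ are $\lambda/3$-strongly convex. The final calls to HALVE therefore leave expected error at most $\omega$. Since $F(x)\le P_J(x,y)$ and $q\omega=\lambda R^2$,

$$E[F(x)]-F(x^*)\le\frac\epsilon2+\frac{\lambda R^2}2+\frac{3\omega}2+2J\bar e=\frac\epsilon2+O\Big(\frac{\epsilon\log\kappa}{C_0\ell}\Big).$$

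By (3), $\log\kappa\le\log C_0+O(\ell)$. A sufficiently large $C_0$ makes the last term at most $\epsilon/2$.

By (12), every epoch starts with $E[\Lambda_{\rm in}]\le2^N\omega+\bar e$. Since $N=O(\ell)$, Jensen's inequality gives $E[\ell_{\rm in}]=O(\ell)$. There are $JN$ epochs. The total expected cost, including the final calls to HALVE, is

$$O\Big(J^2\ell^2\big(p+J\sum_i\sqrt{M_i/\lambda}\big)\Big).$$

Substitute (3), $J=O(\ell)$ and $\sqrt{M_i}\le\sqrt{L_i}+\sqrt{2\delta\beta_i/\epsilon}$. ∎

**Strongly Convex Objectives:** When $h$ is strongly convex and $g$ is an average of losses, we run the method on the dual. The dual has one block per loss, and its rank is at most the primal dimension.

**Theorem 2** *Let $n\ge2$ and $f(u)=h(u)+\frac1n\sum_{j=1}^ng_j(A_ju)$ on $\mathbb R^d$. Suppose $h$ is proper, closed and $\sigma$-strongly convex, and each $g_j$ is convex and 1-Lipschitz on a Euclidean space. Put $G=\frac1n\sum_j\|A_j\|$. One can compute $u$ with $E[f(u)]-\min f\le\epsilon$ in an expected number*

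$$\tilde O\left(n+G\sqrt{\frac{\min\{n,d\}}{\sigma\epsilon}}\right)$$

*of steps. A step uses a proximal map or subgradient of one $g_j$, and $O(1)$ applications of $A_j$, $A_j^\top$ and $\nabla h^*$. The hidden factor is polynomial in $\log(2n+nG^2/(\sigma\epsilon))$.*

*Proof.* Define

$$z(x)=-\frac1n\sum_jA_j^\top x_j,\quad\varphi(x)=h^*(z(x)),\quad\psi_j=\frac{g_j^*}n,\quad u(x)=\nabla h^*(z(x)).$$

Then $\nabla_j\varphi(x)=-A_ju(x)/n$. So $\varphi$ has rank at most $d$ and block constants $M_j=\|A_j\|^2/(\sigma n^2)$, with $\sum_j\sqrt{M_j}=G/\sqrt\sigma$. Fenchel's inequality gives $\varphi+\psi\ge-\min f$.

Take $u_0=\nabla h^*(0)$ and $x_{0,j}\in\partial g_j(A_ju_0)$. Since $\|z(x_0)\|\le G$ and $h^*$ is $1/\sigma$-smooth,

$$\varphi(x_0)+\psi(x_0)+f(u_0)=h^*(z(x_0))-h^*(0)-\langle u_0,z(x_0)\rangle\le\frac{G^2}{2\sigma}=:\Delta.$$

Run stage $s=0$ of Algorithm 1 on this smooth $\varphi$, with $p=n$, $q=\min\{n,d\}$ and $R=2\sqrt q$. The cost bound and (13) hold as before.

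Here $r=2$, and $\operatorname{dom}\psi_j$ lies in the ball of radius $r$ about $x_{0,j}$. We may therefore choose $y_j=x_j$, which shows

$$\psi_j(x_j)\le\min_{y_j}\Psi_j(x_j,y_j)\le\psi_j(x_j)+\frac{\omega}{2n}.$$

For $\gamma=\nabla\varphi(X)$ and $u=u(X)$, we have $\varphi^*(\gamma)=h(u)$ and $\psi_j^*(-\gamma_j)=g_j(A_ju)/n$. The first line of (6), which is unchanged by translation, now gives

$$f(u)-\min f\le D(\gamma)+\omega/2.$$

Return the average of the points $u(X(w))$ accepted in the last epoch. By (13) and convexity, its expected error is at most $\bar e+\omega/2\le\epsilon$.

In each block minimization, the unconstrained optimal anchor is a convex combination of points in the ball. The ball constraint is therefore redundant. Eliminating the anchor leaves one proximal map of $g_j^*$, or equivalently of $g_j$. The smooth part of $H$ depends only on an affine image of $w$ in $\mathbb R^d$. The standard implementation of ALPHA maintains this image with $O(1)$ block products per step [FR15; QR16, Section 5]. ∎

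Consider hinge or quantile losses with $n\ge d$ data vectors of unit norm and $h=\frac\sigma2\|u\|^2$. A step then takes $\tilde O(d)$ arithmetic operations. On dense data, the bounds compare as follows, up to logarithms.

| Method | Arithmetic operations |
|---|---|
| [DHR13], nonsmooth term | $n\sqrt{d/(\sigma\epsilon)}$ |
| Accelerated dual ascent [SZ16] | $nd+d\sqrt{n/(\sigma\epsilon)}$ |
| Theorem 2 | $nd+d\sqrt{d/(\sigma\epsilon)}$ |

Our running time is nearly linear for $\sigma\epsilon\ge d/n^2$, whereas accelerated dual ascent requires $\sigma\epsilon\ge1/n$. If the unregularized problem has a minimizer of norm at most one, taking $\sigma=\epsilon$ gives $\tilde O(nd+d^{3/2}/\epsilon)$ operations. For $\ell_1$ regression, this is also below the interior point bound $\tilde O(nd+d^{5/2})$ of [BLL+21] when $n\ll d^{3/2}$ and $\epsilon\gg1/d$.

**A Lower Bound:** Consider scalar blocks and queries $(x,i,\mu)\mapsto\nabla_if_\mu(x)$. Call a coordinate *exposed* once a query to it has returned a nonzero answer. A method is *zero-respecting* if its query points and its output are supported on exposed coordinates. Algorithm 1 has this property when $\psi=0$ and $x_0=0$.

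**Theorem 3** *Let $2q\le p$ and let $T$ divide $q$. There is a family of functions of rank $q$, smoothable with $\delta=1$, $\beta_i=2$ and $L_i=0$, each having a minimizer with $q$ entries equal to one and the rest zero, for which the following holds. Any randomized zero-respecting method that makes at most $pT/512$ queries in expectation on every member has expected error at least $\sqrt q/(6T)$ on some member.*

*Proof.* Form $m=q/T$ disjoint groups of $n_0=\lfloor p/m\rfloor\ge2T$ coordinates. Independently in each group $c$, choose a uniformly random sequence of distinct coordinates $\pi(c,1),\dots,\pi(c,T)$, called links. With the convention $x_{\pi(c,0)}=1$, put

$$f(x)=\Big(\sum_{c=1}^m\sum_{t=1}^T(x_{\pi(c,t)}-x_{\pi(c,t-1)})^2\Big)^{1/2},\qquad f_\mu=\sqrt{f^2+\mu^2}.$$

This has the form $\|Ax-b\|$, where $A$ has rank $q$ and squared column norms at most two. The stated parameters follow, and $\min f=0$. Only links can be exposed, and the links of each group are exposed in order.

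Call a link *quick* if it is exposed within $n_0/16$ queries to its group after its predecessor is exposed. For the first link, count from the start. Fix the method's randomness, the other groups, and links $1,\dots,t-1$ of group $c$. Link $t$ is then uniform among at least $n_0/2$ candidates. Until it is exposed, the run agrees with the fixed run in which all these candidates answer zero. So the link is quick with probability at most $1/8$.

By Markov's inequality and a union bound, with probability at least $1/4$ there are fewer than $q/4$ quick links and at most $pT/128$ queries. Each exposed link that is not quick uses more than $n_0/16\ge p/(32m)$ queries of its own. On this event there are at most $q/4$ such links, so fewer than $q/2$ links are exposed in total.

More than $m/2$ groups then have their last link equal to zero in the output. By Cauchy–Schwarz, each of them contributes at least $1/T$ to $f^2$. The expected error, averaged over the family, is at least $\frac14\sqrt{m/(2T)}\ge\sqrt q/(6T)$. ∎

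For $\epsilon=\sqrt q/(7T)$, Theorem 1 uses $\tilde O(pT)$ queries on this family, which is optimal up to logarithms among zero-respecting methods. Since $\|x^*\|_{(q')}=\sqrt{q'}$ for $q'\le q$, such methods cannot replace $q$ in Theorem 1 by a polynomially smaller $q'$.

## 3 Conclusion

For a block smoothable objective of rank $q$ with separable regularization, the Euclidean distance in the coordinate descent bound can be replaced by the top-$q$ norm, at the cost of logarithmic factors and an additive $p$. In the dual of a strongly convex finite sum, this replaces $\sqrt n$ by $\sqrt{\min\{n,d\}}$ without curvature or symmetry assumptions on the losses. We have not optimized the logarithmic factors. Two questions remain open: whether a low-rank $g$ gives the same saving when $h$ is nonseparable and of full rank, and whether the lower bound extends beyond zero-respecting methods.

## References

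[AKK+20] N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. *ALT*, 2020. arXiv:1711.08426.

[All18] Z. Allen-Zhu. How to make the gradients small stochastically. *NeurIPS*, 2018.

[AQRY16] Z. Allen-Zhu, Z. Qu, P. Richtárik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.

[ATFC17] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq and V. Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. *NeurIPS*, 2017.

[BLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

[CERS18] A. Chambolle, M. Ehrhardt, P. Richtárik and C.-B. Schönlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. *SIAM Journal on Optimization*, 28(4), 2018.

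[CJOS25] Y. Carmon, A. Jambulapati, L. O'Carroll and A. Sidford. Extracting dual solutions via primal optimizers. *ITCS*, 2025.

[CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[CLY23] D. Carmon, R. Livni and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

[Def16] A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

[DHR13] Q. Deng, J. Ho and A. Rangarajan. Stochastic coordinate descent for nonsmooth convex optimization. *NIPS Workshop on Optimization for Machine Learning*, 2013.

[FR15] O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM Journal on Optimization*, 25(4), 2015.

[Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[HXB+20] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

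[JLLS24] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

[LLX14] Q. Lin, Z. Lu and L. Xiao. An accelerated proximal coordinate gradient method and its application to regularized empirical risk minimization. arXiv:1407.1296, 2014.

[LRS15] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103(1), 2005.

[Nes12] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2), 2012.

[NS17] Y. Nesterov and S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 27(1), 2017.

[QR16] Z. Qu and P. Richtárik. Coordinate descent with arbitrary sampling I: algorithms and complexity. *Optimization Methods and Software*, 31(5), 2016. Numbering as in arXiv:1412.8060.

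[SSZ14] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[SZ16] S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming*, 155, 2016.

[WS16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
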